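# Direct Determination of the Penalized Spline Smoothing Parameter with Minimax Regret under Boundary Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We select the smoothing parameter of a penalized spline with $K$ equal knot intervals and an $m$th order difference penalty by minimizing the distance to one pilot fit. The regret of a selector is the excess of its squared error over that of the best smoothing parameter for the observed sample. We assume a regular design, errors with all moments finite, and a regression function with $s\ge m+2$ square integrable derivatives whose $m$th derivative is nonzero at an endpoint. If $K^{2m+2}/n$ tends to zero or infinity, the expected regret is $O(n^{-1}\min\{1,n^{1/(2s)}/d\}^{2m-1})$, where $d=\min\{K,n^{1/(2m+2)}\}$. For normal errors this rate is minimax. It is $o(1/n)$ when $K/n^{1/(2s)}\to\infty$. In contrast, for normal errors and loss measured at the design points, $C_p$, generalized cross-validation and every nonrandom smoothing parameter have expected regret at least of order $1/n$.

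## 1. Introduction

Penalized splines originate with O'Sullivan [1] and Eilers and Marx [2]. Their convergence rates for a nonrandom smoothing parameter $\lambda$ were obtained by Claeskens et al. [3] and Xiao [4]. In applications $\lambda$ must be computed from the data, which is usually done by a search over a grid.

Wand [5] and Yoshida [6] avoided the grid by minimizing an approximation of the mean integrated squared error (MISE). Let $p$ be the degree of the spline, $m$ the order of the penalty, and $K$ the number of knot intervals. The main result of [6], Theorem 2, bounds the minimizer of the approximation by $O(nK^{m-p-2}+K^{2m})$ and gives the MISE rate $n^{-(2p+2)/(2p+3)}$ for $K\asymp n^{1/(2p+3)}$. It does not give the exact order of the optimal parameter, and it does not quantify the loss from estimating that parameter. Recently, Bay and Yearick [7] gave a search-free rule for the related problem of choosing the number of knots.

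More is known for other selectors. Li [8] proved the asymptotic optimality of $C_p$ and generalized cross-validation (GCV). Kneip [9] proved an oracle inequality for $C_p$, and Krivobokova [10] studied the selected parameter itself. The smallest remainder known to us is that of Bellec and Yang [11]. For normal errors with known variance, their convex combination of fits has risk at the design points within $C\sigma^2/n$ of the best nonrandom $\lambda$.

A more demanding benchmark is the parameter that minimizes the realized integrated squared error (ISE). For kernel density estimators, Hall and Marron [12, 13] showed that this parameter cannot be estimated with relative error below $n^{-1/10}$, even under strong smoothness assumptions. This corresponds to an excess error of order $1/n$. See also Härdle et al. [14] and Hall and Johnstone [15].

In this paper we show that penalized splines can go below $1/n$ against this benchmark. We assume a regular design, errors with all moments finite, and $f^{(m)}$ nonzero at an endpoint. Put $d=\min\{K,n^{1/(2m+2)}\}$. Suppose that $f$ has $s\ge m+2$ derivatives and that $K^{2m+2}/n$ tends to zero or infinity. Then our selector $\hat\lambda$ satisfies

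$$E\big[\mathrm{ISE}(\hat\lambda)-\min_\lambda \mathrm{ISE}(\lambda)\big]=O\Big(\frac1n\min\Big\{1,\frac{n^{1/(2s)}}{d}\Big\}^{2m-1}\Big).\tag{1}$$

For normal errors, no selector has a better rate uniformly over the class. For cubic splines with $m=2$, $s=4$ and $K\asymp n^{2/5}$, the rate is $n^{-9/8}$. Under a further condition, which holds for equally spaced designs, we also show that the exact MISE minimizer has order $K^{2m-1}d^2$. Under that condition, with normal errors and $K/n^{1/(2s)}\to\infty$, the selector in (1) has strictly smaller risk than this minimizer for large $n$.

Two ingredients come from earlier work. First, boundary effects can dominate the bias of a spline smoother; see Rice and Rosenblatt [16] and, for difference penalties, Xiao et al. [17]. Second, choosing a smoothing parameter by the distance to a higher order estimator is the idea of the double kernel method of Devroye [18]; see also Jones [19]. Lee [20] studied pilot-based risk estimates for smoothing splines. Our contribution is to show that, because the bias is a boundary layer, the pilot only has to estimate $f^{(m-1)}$ at the endpoints, and to derive the resulting sharp rate.

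Section 2 defines the estimator and states the assumptions. Section 3 gives the selector and its properties. Section 4 contains the lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Penalized Spline Estimator

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$

at nonrandom points $x_i\in[0,1]$ with empirical distribution $Q_n$. Fix integers $1\le m\le p$. Let $B_k$, $k=-p,\dots,K-1$, be the B-spline of degree $p$ with knots $k/K,\dots,(k+p+1)/K$. The estimator $\hat f_\lambda=\sum_k\hat b_kB_k$ minimizes

$$\sum_{i=1}^n\Big\{Y_i-\sum_k b_kB_k(x_i)\Big\}^2+\lambda\sum_{k=m-p}^{K-1}(\Delta^mb_k)^2,\tag{3}$$

where $\Delta b_k=b_k-b_{k-1}$. We allow $\lambda=\infty$, which gives the polynomial fit of degree $m-1$.

The knots continue with equal spacing outside $[0,1]$, as in [2]. The definition in [6] repeats the boundary knots. However, the proof there uses $\Delta^mb_k=O(K^{-m})$ for smooth functions, which for $m\ge2$ is a property of the equally spaced basis.

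Let $\nu$ be either Lebesgue measure on $[0,1]$, as in [6], or $Q_n$, as in [8–11]. Write $(\cdot,\cdot)_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$, and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Define

$$\mathrm{ISE}(\lambda)=\|\hat f_\lambda-f\|_\nu^2,\qquad \mathrm{MISE}(\lambda)=E[\mathrm{ISE}(\lambda)],\qquad \mathcal R(\lambda)=\mathrm{ISE}(\lambda)-\mathrm{ISE}(\lambda_*),\tag{4}$$

where $\lambda_*$ minimizes ISE over $[0,\infty]$. We call $\mathcal R$ the regret. It is nonnegative for every selector and every sample. We make three assumptions.

**(C1)** The errors are independent and identically distributed, with mean $0$, variance $\sigma^2>0$ and all moments finite.

**(C2)** There is a distribution function $Q$ with a positive density $q\in C^m[0,1]$ such that $\delta_n=\sup|Q_n-Q|=O(n^{-1/2})$. Moreover, $K\to\infty$, $K\delta_n\to0$ and $K^{2m+2}/n\to\kappa\in[0,\infty]$.

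**(C3)** For an integer $s\ge m+1$ and constants $0<\beta<M$, the function $f$ lies in the following subset of the Sobolev space $H^s$:

$$\mathcal F_s=\Big\{f:\ \sum_{j=m}^s\|f^{(j)}\|\le M,\quad \max\{|f^{(m)}(0)|,|f^{(m)}(1)|\}\ge\beta\Big\}.\tag{5}$$

Condition (C2) permits $K=o(n^{1/2})$ in general and $K=o(n)$ for equally spaced points. Throughout,

$$d=\min\{K,n^{1/(2m+2)}\}.$$

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for large $n$, with constants that do not depend on $f\in\mathcal F_s$.

## 3. Direct Determination of Smoothing Parameter

We first locate the minimizer of the exact MISE. The next condition makes the interaction between the approximation error and the shrinkage bias negligible. It is not needed for Theorem 2.

**(C4)** At least one of the following holds: $\nu=Q_n$; or $q\equiv1$ and $\delta_n=O(1/n)$; or $K^{2m+5/2}/n\to\infty$.

**Theorem 1.** *Under (C1)–(C4), every minimizer $\lambda_{\rm opt}$ of MISE satisfies*

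$$\lambda_{\rm opt}\asymp K^{2m-1}d^2,\qquad \frac dn\lesssim\mathrm{MISE}(\lambda_{\rm opt})\lesssim\frac dn+K^{-2\min\{s,p+1\}}.\tag{6}$$

*If $\kappa\in\{0,\infty\}$, the minimizer is unique for large $n$.*

For $K\asymp n^{1/(2p+3)}$ this gives $\lambda_{\rm opt}\asymp n^{(2m+1)/(2p+3)}$. When $p>m$, this is of smaller order than the bound $n^{(p+m+1)/(2p+3)}$ given in [6] for the approximate minimizer.

We now define the selector. Let $\tilde f$ be the least squares spline of a fixed degree at least $s-1$ on $L$ equal intervals, where

$$n^{1/(2s+1)}\lesssim L\lesssim n^{1/(2m+3)}.\tag{7}$$

Let $\hat\lambda$ be the smallest minimizer over $[0,\infty]$ of

$$D(\lambda)=\|\hat f_\lambda-\tilde f\|_\nu^2.\tag{8}$$

No variance estimate and no trace are required. Put

$$\rho_n=\Big(\frac1n+L^{-2s}\Big)\min\Big\{1,\frac Ld\Big\}^{2m-1},\qquad
\bar\lambda=\begin{cases}\dfrac nK\Big(\dfrac{K^{2m+2}}n+\dfrac1{\log K}\Big)^{1/4},&\kappa=0,\\[2mm] nK^{2m-1}/\log n,&\kappa=\infty.\end{cases}\tag{9}$$

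**Theorem 2.** *Assume (C1)–(C3) and (7).*

*(a) If $\kappa\in\{0,\infty\}$, then*

$$E[\mathcal R(\hat\lambda)]\lesssim\rho_n.\tag{10}$$

*Moreover, with probability $1-O(n^{-t})$ for every $t$, the function $D$ is strictly convex on $[0,\bar\lambda]$ and $\hat\lambda$ lies in this interval.*

*(b) If $\kappa=\infty$, then $\hat\lambda/\lambda_*-1=O_P\{(n\rho_n/d)^{1/2}\}$.*

*(c) If $0<\kappa<\infty$, then $E[\mathcal R(\hat\lambda)]\lesssim(\rho_nd/n)^{1/2}$.*

For $s\ge m+2$, the choice $L\asymp n^{1/(2s)}$ satisfies (7) and turns (10) into (1).

*Remark 3.* No grid is needed in case (a). With the stated probability, either $\hat\lambda=0$ or $\hat\lambda$ is the unique root in $[0,\bar\lambda]$ of

$$\big(\hat f_\lambda-\tilde f,\ \partial\hat f_\lambda/\partial\lambda\big)_\nu=0.\tag{11}$$

Each evaluation of the left side requires two banded linear solves. Bisection locates the root to any polynomial accuracy in $O(\log n)$ steps.

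*Remark 4.* The exact smoothness need not be known in order to go below $1/n$. A pilot of degree $m+1$ with $L\asymp n^{1/(2m+4)}$ gives expected regret $o(1/n)$ on $\mathcal F_{m+2}$ whenever $K/L\to\infty$ and $\kappa\in\{0,\infty\}$. The order $K\asymp n^{1/(2p+3)}$ in the theorem of [6] has $\kappa=0$, and there (1) is $o(1/n)$ for $s\ge p+2$. The order $K\asymp n^{2/5}$ in the simulations of [6] has $\kappa=\infty$.

*Remark 5.* The MISE rate of [6] holds for $\hat\lambda$ without the boundary condition in (5). For every $f$, the definition (8) and the triangle inequality give

$$\|\hat f_{\hat\lambda}-f\|_\nu\le\|\hat f_0-f\|_\nu+2\|\tilde f-f\|_\nu .$$

Take $f\in H^{p+1}$, $s=p+1$ and $K\asymp L\asymp n^{1/(2p+3)}$. By (A.3) below, both terms on the right have mean square $O(n^{-(2p+2)/(2p+3)})$.

## 4. Optimality and Comparison with Other Methods

In this section the errors are normal. The first result applies to every selector, including those that know $\sigma$, $s$, $M$ and $\beta$.

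**Theorem 6.** *Assume (C2), $s\ge m+1$ and normal errors. Then*

$$\inf_{\check\lambda}\sup_{f\in\mathcal F_s}E[\mathcal R(\check\lambda)]\gtrsim\frac1n\min\Big\{1,\frac{n^{1/(2s)}}d\Big\}^{2m-1},\tag{12}$$

*where the infimum is over all measurable functions of the data with values in $[0,\infty]$.*

Let $\mathrm{RSS}(\lambda)=n^{-1}\sum_i\{Y_i-\hat f_\lambda(x_i)\}^2$, and let $\mathrm{df}(\lambda)$ be the trace of the smoother. The $C_p$ and GCV selectors minimize $\mathrm{RSS}+2\sigma^2\mathrm{df}/n$ and $\mathrm{RSS}/(1-\mathrm{df}/n)^2$, respectively. The next bounds hold at every member of $\mathcal F_s$.

**Theorem 7.** *Assume (C2)–(C4) and normal errors. Every nonrandom $\lambda$, even one depending on $f$, satisfies $E[\mathcal R(\lambda)]\gtrsim1/n$. If $\nu=Q_n$ and $\kappa\in\{0,\infty\}$, the same bound holds for the $C_p$ and GCV selectors.*

Theorems 2, 6 and 7 together give the following.

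**Corollary 8.** *Assume (C2), (C3), normal errors, $s\ge m+2$, $\kappa\in\{0,\infty\}$ and $L\asymp n^{1/(2s)}$. Then $\hat\lambda$ attains the minimax rate (12). If also (C4) holds and $K/n^{1/(2s)}\to\infty$, then for some $c>0$ and all large $n$,*

$$E\|\hat f_{\hat\lambda}-f\|_\nu^2\le\min_\lambda\mathrm{MISE}(\lambda)-\frac cn .\tag{13}$$

*In that case, for $\nu=Q_n$, the expected regret of $\hat\lambda$ is of smaller order than those of $C_p$ and GCV.*

*Remark 9.* Compared with [11], the remainder $+C\sigma^2/n$ becomes $-c/n$ in (13). This comparison is on $\mathcal F_s$ only, since the bound in [11] needs no assumption on $f$. Theorem 6 concerns the choice of $\lambda$ and does not restrict estimators outside the family $\{\hat f_\lambda\}$.

## 5. Discussion

When $f^{(m)}$ is nonzero at an endpoint, the shrinkage bias is concentrated in a layer of width about $1/d$. A sufficiently smooth $f$ varies little on this scale. The pilot can therefore separate the noise in the layer from the signal, and the selector can use that noise.

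The results have several limitations. For $0<\kappa<\infty$ our upper and lower bounds do not match, because we have not proved convexity of the error curve there. For $s=m+1$, Theorem 6 rules out a uniform regret of $o(1/n)$, and we do not claim that (10) is sharp. We do not treat $f^{(m)}(0)=f^{(m)}(1)=0$ beyond Remark 5. As Loader [21] stressed for plug-in methods, the gain relies on smoothness that the final estimator does not itself exploit. A data-driven choice of $L$, finite sample performance and additive models remain to be studied.

## Appendix

Write $\langle u,v\rangle_n=\int uv\,dQ_n$, with norm $\|\cdot\|_n$. Put $w=1$ if $\nu$ is Lebesgue measure and $w=q$ if $\nu=Q_n$. All our smoothers reproduce polynomials of degree less than $m$, so we may assume $\|f\|_\infty\lesssim1$.

We begin with standard facts. For $\Lambda\ge1$, let $\|g\|_{(\Lambda)}=\|g\|+\Lambda^{-m}\|g^{(m)}\|$. The Sobolev interpolation inequalities give

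$$\|g^{(j)}\|\lesssim\Lambda^j\|g\|_{(\Lambda)}\quad(j\le m),\qquad \|g^{(m-1)}\|_\infty\lesssim\Lambda^{m-1/2}\|g\|_{(\Lambda)}.\tag{A.1}$$

Integration by parts gives

$$\Big|\int uv\,d(Q_n-Q)\Big|\le\delta_n(\|u'\|\|v\|+\|u\|\|v'\|).\tag{A.2}$$

Consider splines $v$ of a fixed degree $k_0$ on $N$ equal intervals, with B-spline coefficients $b_k$. Scaling on each interval shows that $\|v\|^2\asymp N^{-1}\sum b_k^2$, that $\|v\|_\infty\asymp\max|b_k|$, and that the inverse inequality $\|v^{(j)}\|\lesssim N^j\|v\|$ holds.

Suppose now that $k_0\ge1$ and $N\delta_n\to0$. By (A.2), $\|v\|_n^2\sim\int v^2q$ and $\|v\|_\nu^2\sim\int v^2w$ uniformly in $v$. The least squares projection $P_N$ satisfies

$$\|(g-P_Ng)^{(j)}\|\lesssim N^{j-k}\|g^{(k)}\|,\qquad\|g-P_Ng\|_n\lesssim N^{-k}\|g^{(k)}\|\tag{A.3}$$

for $1\le k\le k_0+1$ and $j\le\min\{k,k_0\}$. Indeed, a quasi-interpolant $Ig$ satisfies the first bound (Schumaker [22, Chapter 6]), and hence the second by (A.2). Since $\|P_Ng-Ig\|_n\le\|g-Ig\|_n$, the inverse inequality transfers both bounds to $P_Ng$.

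Let $\mathcal S$ be the span of the $B_k$ on $[0,1]$, and let $P$ be the least squares projection onto $\mathcal S$. The B-spline coefficients of $v^{(j)}$ are $K^j\Delta^jb_k$, $j-p\le k\le K-1$. Put

$$J(u,v)=K^{2m-1}\sum_k\Delta^mb_k(u)\,\Delta^mb_k(v),\qquad J(v)=J(v,v).$$

Then $\|v^{(m)}\|^2\le J(v)\lesssim\|v^{(m)}\|^2$, where the first inequality is Jensen's. By (A.3), $J(Pg)\lesssim\|g^{(m)}\|^2$.

Define $A$ on $\mathcal S$ by $\langle Au,v\rangle_n=J(u,v)$. Let $a_1\le\dots\le a_{K+p}$ be its eigenvalues and $\phi_j$ its orthonormal eigenfunctions. A function of $A$ acts on a general vector by first applying $P$. Set

$$\mu=\lambda K^{1-2m}/n,\qquad T=(I+\mu A)^{-1}P .$$

Then $\hat f_\lambda=TY$, $Pf-Tf=\mu ATf$ and $\partial_\mu^kT=(-1)^kk!A^kT^{k+1}$. From now on ISE, MISE, $D$ and $\mathcal R$ are functions of $\mu$, and their derivatives are taken in $\mu$. For $0\le\mu\le1$ put

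$$\ell=\max\{\mu^{1/(2m)},K^{-1}\},\qquad r=\ell^{m+1/2}+(n\ell)^{-1/2},\qquad\|v\|_*^2=\|v\|_n^2+\mu J(v).$$

The inverse inequality gives $\|v\|_*\asymp\|v\|_{(1/\ell)}$ on $\mathcal S$. Note also that $d^{m+1}\le n^{1/2}$, so that $r\asymp d^{-m-1/2}$ when $\ell\asymp1/d$.

**Lemma A.1.** *We have $a_j=0$ for $j\le m$ and $a_j\asymp j^{2m}$ for $j>m$. Hence, for $\mu\le1$ and integers $i>k\ge0$,*

$$\|AT\|_{\rm op}\lesssim\ell^{-2m},\qquad\sum_ja_j^k(1+\mu a_j)^{-i}\asymp\ell^{-2mk-1}.$$

*Proof.* The kernel of $A$ consists of the polynomials of degree less than $m$. Let $j>m$. Any $j$-dimensional subspace of $\mathcal S$ contains some $v\ne0$ orthogonal to the piecewise polynomials of degree less than $m$ on $\lfloor(j-1)/m\rfloor$ equal intervals. Poincaré's inequality gives $\|v\|\lesssim j^{-m}\|v^{(m)}\|$. Thus $a_j\gtrsim j^{2m}$ by the min-max principle.

For $j\ge cK$, the upper bound is the inverse inequality. For $j<cK$ with $c$ small, let $g$ range over the splines of degree $p$ on $j$ equal intervals. By (A.3), $\|Pg\|\ge\|g\|/2$ and $J(Pg)\lesssim j^{2m}\|g\|^2$, so $a_j\lesssim j^{2m}$. The sums are evaluated by splitting them at $j=1/\ell$. □

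Write $\mathrm{MISE}=b+V$, where

$$b(\mu)=\|Tf-f\|_\nu^2,\qquad V(\mu)=\frac{\sigma^2}n\sum_j\frac{\|\phi_j\|_\nu^2}{(1+\mu a_j)^2}.$$

Lemma A.1 gives

$$(-1)^kV^{(k)}\asymp\ell^{-2mk}(n\ell)^{-1}.\tag{A.4}$$

Let $\tau_0(v)$ and $\tau_1(v)$ denote the first and last B-spline coefficients of $v^{(m-1)}$.

**Lemma A.2.** *For $g\in H^{m+1}$, $v\in\mathcal S$ and $i=0,1$,*

$$\big|J(Pg,v)-g^{(m)}(1)\tau_1(v)+g^{(m)}(0)\tau_0(v)\big|\lesssim\|g^{(m+1)}\|\,\|v^{(m-1)}\|,$$

$$|\tau_i(v)-v^{(m-1)}(i)|\lesssim K^{-1/2}J(v)^{1/2}.$$

*For $f\in\mathcal F_s$ we have $|J(Pf,v)|\lesssim\|v^{(m-1)}\|_\infty$.*

*Proof.* Let $g_k$, $m-p\le k\le K-1$, be the coefficients of $(Pg)^{(m)}$, and let $c_k$ be those of $v^{(m-1)}$. Then $J(Pg,v)=\sum_kg_k\Delta c_k$.

Let $y_k$ be equally spaced from $y_{m-p}=0$ to $y_{K-1}=1$, so that $|y_k-k/K|\lesssim1/K$. The spline of degree $p-m$ with coefficients $g^{(m)}(y_k)$ is within $CK^{-1}\|g^{(m+1)}\|$ of $g^{(m)}$ in $L^2$, because its values are averages of nearby values of $g^{(m)}$. By (A.3), the same bound holds for $(Pg)^{(m)}$. Therefore

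$$\sum_k\{g_k-g^{(m)}(y_k)\}^2\lesssim K^{-1}\|g^{(m+1)}\|^2.\tag{A.5}$$

The same bound holds for $\sum_k\{g^{(m)}(y_k)-g^{(m)}(y_{k-1})\}^2$. Replace $g_k$ by $g^{(m)}(y_k)$, sum by parts, and use the Cauchy–Schwarz inequality with $\sum c_k^2\lesssim K\|v^{(m-1)}\|^2$. This proves the first claim.

The value $v^{(m-1)}(i)$ is an average of a bounded number of the $c_k$ at that end, and $|\Delta c_k|\le K^{-1/2}J(v)^{1/2}$. This proves the second claim. The last follows from the first and $\max|c_k|\lesssim\|v^{(m-1)}\|_\infty$. □

**Lemma A.3.** *The following hold for $f\in\mathcal F_s$.*

*(i) For $\mu\le1$ and fixed $k\ge0$,*

$$\|T^{1/2}Af\|_n\lesssim\ell^{1/2-m},\qquad\|\partial_\mu^k(Tf-f)\|_\nu\lesssim\ell^{m+1/2-2mk},\qquad|b^{(k)}|\lesssim\ell^{2m+1-2mk}.$$

*(ii) If $h\to0$ and $Kh\to\infty$, then $b''(h^{2m})\gtrsim h^{1-2m}$.*

*(iii) There is $\mu_1\in(0,1)$ such that $\|ATf\|\gtrsim\ell^{1/2-m}$ for $\mu\le\mu_1$.*

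*Proof.* (i) We have $\|T^{1/2}Af\|_n=\sup_vJ(Pf,v)/\|v\|_*$. Lemma A.2 and (A.1) bound this by $C\ell^{1/2-m}$. The other bounds follow from Lemma A.1 and $\|f-Pf\|_\nu\lesssim K^{-m-1}$.

(ii) Let $f\in\mathcal F_s$ depend on $n$, and pass to a subsequence along which $f^{(m)}(i)\to\beta_i$ for $i=0,1$. Fix $\alpha>0$ and put $\mu=\alpha h^{2m}$. For small $|\epsilon|$ define

$$F_n(\epsilon)=h^{2m-1}\max_{v\in\mathcal S}\big\{2J(Pf,v)-\|v\|_*^2-\epsilon\|v\|_\nu^2\big\}.$$

This function is convex. The maximizer at $\epsilon=0$ is $ATf$, so $F_n'(0)=-h^{2m-1}\|ATf\|_\nu^2$. With $q_i=q(i)+\epsilon w(i)$, we claim that $F_n(\epsilon)$ converges to

$$\begin{aligned}F(\epsilon)&=\sum_{i=0}^1\sup_{u\in H^m(0,\infty)}\Big\{2\beta_iu^{(m-1)}(0)-\int_0^\infty\big(q_iu^2+\alpha(u^{(m)})^2\big)\Big\}\\&=C_m\alpha^{-1+1/(2m)}\sum_{i=0}^1\beta_i^2q_i^{-1/(2m)}.\end{aligned}$$

The second equality follows by scaling. Here $C_m>0$, and $C_m<\infty$ by the Sobolev inequality. To prove the claim, note that if $\|v\|_*\lesssim h^{1/2-m}$, then Lemma A.2 and (A.1) give

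$$J(Pf,v)=\beta_1v^{(m-1)}(1)-\beta_0v^{(m-1)}(0)+o(h^{1-2m}).\tag{A.6}$$

By (i), the maximizer $v$ satisfies this norm bound. The functions $h^mv(hy)$ and $h^mv(1-hy)$ are thus bounded in $H^m(0,1/(2h))$. Along a subsequence they converge weakly on bounded intervals to members of $H^m(0,\infty)$, and their $(m-1)$th derivatives at zero converge. Now (A.6), the inequality $J(v)\ge\|v^{(m)}\|^2$ and weak lower semicontinuity give $\limsup F_n\le F$. Signs are immaterial, since $u$ may be replaced by $-u$.

Conversely, let $u_0,u_1$ be smooth with compact support in $[0,\infty)$. Put $g(x)=h^{-m}\{u_0(x/h)+u_1((1-x)/h)\}$ and $v=Pg$. By (A.3) and (A.1),

$$\|v-g\|=o(h^{1/2-m}),\qquad\|(v-g)^{(m-1)}\|_\infty=o(h^{1-2m}).$$

By (A.5) and convergence of Riemann sums, $h^{4m-1}J(v)\to\sum_i\int(u_i^{(m)})^2$. Such $u_i$ are dense in $H^m(0,\infty)$, so (A.6) yields $\liminf F_n\ge F$.

Convexity now implies $F_n'(0)\to F'(0)$. Thus

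$$h^{2m-1}\|ATf\|_\nu^2\to c_0\alpha^{-1+1/(2m)},\qquad c_0=\frac{C_m}{2m}\sum_i\beta_i^2w(i)q(i)^{-1-1/(2m)}\gtrsim\beta^2.\tag{A.7}$$

Since $\|f-Pf\|_\nu=o(h^{m+1/2})$, we get $h^{-2m-1}b(\alpha h^{2m})\to c_0\alpha^{1+1/(2m)}$. By (i), the first three derivatives in $\alpha$ are locally bounded. The Arzelà–Ascoli theorem then shows that the second derivatives converge. Their limit at $\alpha=1$ is a fixed positive multiple of $c_0$, which proves (ii).

(iii) If the claim fails, there is a sequence with $\mu\to0$ and $\ell^{m-1/2}\|ATf\|\to0$. By (A.7), $\mu K^{2m}$ must be bounded along it. Then $\ell\asymp1/K$ and

$$\|ATf\|_n\gtrsim\|Af\|_n\ge|J(Pf,v)|/\|v\|_n\qquad\text{for every }v\in\mathcal S .$$

Take $v=B_{-p}$ or $v=B_{K-1}$, at an endpoint $i$ with $|f^{(m)}(i)|\ge\beta$. Then $|\tau_i(v)|=K^{m-1}$, $\tau_{1-i}(v)=0$, $\|v\|_n\lesssim K^{-1/2}$ and $\|v^{(m-1)}\|\lesssim K^{m-3/2}$. Lemma A.2 gives $\|Af\|_n\gtrsim K^{m-1/2}$, a contradiction. □

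For a random variable $X$, write $|X|_t=(E|X|^t)^{1/t}$. Under (C1), the inequalities of Whittle [23] give, for each $t\ge2$, every vector $g$ and every matrix $H$,

$$|\langle\varepsilon,g\rangle_n|_t\lesssim n^{-1/2}\|g\|_n,\qquad\big|\langle\varepsilon,H\varepsilon\rangle_n-\sigma^2n^{-1}\operatorname{tr}H\big|_t\lesssim n^{-1}\|H\|_{\rm HS},\tag{A.8}$$

where $\|H\|_{\rm HS}$ is the Hilbert–Schmidt norm. For a process $X(\mu)$ on an interval $I$ we use

$$\big|\sup_I|X|\big|_t\le\sup_I|X(\mu)|_t+|I|\sup_I|X'(\mu)|_t.\tag{A.9}$$

Let $\Pi$ be the pilot projection, and write $e=\tilde f-f=e_0+\Pi\varepsilon$. By (A.3), (A.8) and (7),

$$\|e_0\|_{(L)}+\|e_0\|_\nu\lesssim L^{-s},\qquad\big|\|e\|_\nu\big|_t\lesssim(L/n)^{1/2}.\tag{A.10}$$

In the next two lemmas, $G$ stands for any of MISE, ISE and $D$.

**Lemma A.4.** *There are $c>0$ and an event $\mathcal G$ with $\Pr(\mathcal G^c)=O(n^{-t})$ for every $t$, on which, for all $\mu\le1$ and $k\le2$,*

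$$|G^{(k)}-\mathrm{MISE}^{(k)}|\lesssim n^{-c}\ell^{-2mk}r^2,\qquad\|T\varepsilon\|_n\lesssim r,\qquad\|e\|_\nu\lesssim n^{-c}r .$$

*Proof.* Put

$$Z=\mathrm{ISE}-\mathrm{MISE}=2(Tf-f,T\varepsilon)_\nu+\|T\varepsilon\|_\nu^2-V.$$

Lemma A.1 gives $\|A^iT^{i+1}\|_{\rm HS}\lesssim\ell^{-2mi-1/2}$. Together with Lemma A.3(i) and (A.8), this yields, for each fixed $k$,

$$|Z^{(k)}|_t\lesssim\ell^{-2mk}\big(\ell^{m+1/2}n^{-1/2}+\ell^{-1/2}n^{-1}\big)\lesssim\ell^{-2mk}rn^{-1/2}.\tag{A.11}$$

For every $\mu$ we have $r\ge n^{-1/2+1/(4m+4)}$. Hence $n^{-1/2}/r$ and $(L/n)^{1/2}/r$ are bounded by a negative power of $n$. Apply (A.9) on $[0,K^{-2m}]$ and on the $O(\log n)$ dyadic intervals that cover the rest of $[0,1]$. Markov's inequality with large $t$ gives the bounds for $Z$ and $e$.

On the resulting event $\mathrm{ISE}\lesssim r^2$. Therefore $\|T\varepsilon\|_n\lesssim r$ and $\|\partial_\mu^k(TY-f)\|_\nu\lesssim\ell^{-2mk}r$. The bound for $D$ follows from

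$$D-\mathrm{ISE}=-2(TY-f,e)_\nu+\|e\|_\nu^2 .\qquad\square$$

Put $\bar\mu=\bar\lambda K^{1-2m}/n$. With a large constant $C_0$, define

$$I_n=\begin{cases}[0,\bar\mu],&\kappa=0,\\ [0,C_0d^{-2m}],&0<\kappa<\infty,\\ [C_0^{-1}d^{-2m},C_0d^{-2m}],&\kappa=\infty.\end{cases}$$

In every case $|I_n|\lesssim d^{-2m}$, and $\ell\asymp1/d$ on $I_n$.

**Lemma A.5.** *The following hold on $\mathcal G$.*

*(i) Every $\mu\in[0,\infty]$ with $G(\mu)\le\min G+1/n$ lies in $I_n$.*

*(ii) If $\kappa\in\{0,\infty\}$, then $G''>0$ on $[0,\bar\mu]\supset I_n$, and $G''\gtrsim d^{2m-1}$ on $I_n$.*

*(iii) There is a constant $C_1$ such that, if $0<\zeta\le1/n$ and $\mathcal R(\mu)\le\zeta$, then*

$$-C_1(\zeta d^{2m-1})^{1/2}\le\mathrm{ISE}'(\mu)\le\max\{\mathrm{ISE}'(0),0\}+C_1(\zeta d^{2m-1})^{1/2}.$$

*Proof.* (i) For $\mu\le\mu_1$, Lemma A.3 and (A.4) give

$$c\{\mu^2\ell^{1-2m}+(n\ell)^{-1}\}-CK^{-2m-2}\le\mathrm{MISE}\le C\{\mu^2\ell^{1-2m}+(n\ell)^{-1}+K^{-2m-2}\}.$$

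Suppose $\kappa>0$. Then $K^{-2m-1}\lesssim K/n$, so $\mathrm{MISE}\asymp r^2$ on $[0,\mu_1]$. By Lemma A.4, $G\asymp r^2$ there as well. Comparison with $\mu=d^{-2m}$ shows that a near minimizer in this range has $r^2\lesssim d/n\asymp d^{-2m-1}$. This forces $\ell\asymp1/d$, and so $\mu\in I_n$.

Suppose $\kappa=0$, and put $\eta_n=K^{2m+2}/n+1/\log K$. Here $r^2\asymp\ell^{2m+1}$, and $G(0)+1/n\lesssim\eta_nK^{-2m-1}$. For $\bar\mu<\mu\le\mu_1$ we have $\mu\ge\eta_n^{1/4}\ell^{2m}$, so $G(\mu)\gtrsim\eta_n^{1/2}K^{-2m-1}$. Since $\eta_n\to0$, these values of $\mu$ are excluded.

Finally, $\|Pf-Tf\|_n$ increases with $\mu$, and $\|T\varepsilon\|_n$ decreases. For $\mu>\mu_1$, the first is therefore bounded below by Lemma A.3(iii). The second is at most its value at $d^{-2m}$, which is $o(1)$. Hence $G(\mu)\gtrsim1$, whereas $\min G\to0$.

(ii) By Lemma A.4, it suffices to prove $\mathrm{MISE}''\gtrsim\ell^{-4m}r^2$ on $[0,\bar\mu]$.

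If $\kappa=0$, then $\mu\|A\|_{\rm op}\to0$ on this interval. We have $V''\ge0$ and

$$b''=2\|AT^2f\|_\nu^2+4(Tf-f,A^2T^3f)_\nu .$$

The first term is $\gtrsim K^{2m-1}$ by Lemma A.3(iii). The second is $O\{(K^{-m-1}+\mu K^{m-1/2})K^{3m-1/2}\}=o(K^{2m-1})$.

Let $\kappa=\infty$. Where $n\ell^{2m+2}$ is below a small constant, $V''$ dominates $|b''|$ by (A.4) and Lemma A.3(i). On the rest of $[0,\bar\mu]$ we have $K\ell\to\infty$ and $\ell\to0$ uniformly, and Lemma A.3(ii) applies.

(iii) By (i), $\mu\in I_n$. Put $\xi=(\zeta d^{1-2m})^{1/2}=o(d^{-2m})$. Within distance $\xi$ of $I_n$ we have $|\mathrm{ISE}''|\lesssim\ell^{-4m}r^2\asymp d^{2m-1}$. Whenever $\mu\pm\xi\ge0$, Taylor's formula gives

$$-\zeta\le\mathrm{ISE}(\mu\pm\xi)-\mathrm{ISE}(\mu)\le\pm\xi\,\mathrm{ISE}'(\mu)+C\zeta .$$

This proves the lower bound, and also the upper bound when $\mu\ge\xi$. If $\mu<\xi$, use $\mathrm{ISE}'(\mu)\le\mathrm{ISE}'(0)+Cd^{2m-1}\xi$. □

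The next lemma is the source of the gain over $1/n$. For $L<d$, the part of the derivative that is linear in the pilot error has size $L^{m-1/2}$ per unit of error, whereas the Cauchy–Schwarz inequality would give $d^{m-1/2}$.

**Lemma A.6.** *Let $\mu\in I_n$, and let $U$ be $AT^2$ or $d^{-2m}A^2T^3$. Write $U=A\psi(A)$, so that $|\psi(a_j)|\lesssim(1+\mu a_j)^{-2}$. Let $1\le\Lambda\le d$, $g\in H^m$ and $g^\#=gw/q$. For every vector $z$,*

$$(Uz,g)_\nu=J(\psi(A)z,Pg^\#)+O\{J(Tz)^{1/2}\|g\|_{(\Lambda)}\},\tag{A.12}$$

$$|(Uz,g)_\nu|\lesssim\Lambda^mJ(Tz)^{1/2}\|g\|_{(\Lambda)},\qquad|(Uf,g)_\nu|\lesssim\Lambda^{m-1/2}\|g\|_{(\Lambda)}.\tag{A.13}$$

*Furthermore,*

$$|(UY,e)_\nu|_2\lesssim\theta:=\min\{L,d\}^{m-1/2}(n^{-1/2}+L^{-s}).\tag{A.14}$$

*Proof.* For $\nu=Q_n$, (A.12) holds without remainder. For Lebesgue measure, $(Uz,g)_\nu=\int(Uz)g^\#\,dQ$. By (A.1), (A.2) and $\|g^\#\|_{(\Lambda)}\lesssim\|g\|_{(\Lambda)}$, replacing $Q$ by $Q_n$ costs $O(\delta_nd\|Uz\|_*\|g\|_{(\Lambda)})$. In the eigenbasis, $\|Uz\|_*^2\lesssim d^{2m}J(Tz)$. Since $\delta_nd^{m+1}\lesssim1$, (A.12) follows.

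The first bound in (A.13) follows by applying the Cauchy–Schwarz inequality to $J$. For the second, write $J(\psi(A)f,Pg^\#)=J(Pf,v)$ with $v=\psi(A)g^\#$. The operator $\psi(A)$ is bounded for both $\|\cdot\|_n$ and $J$, so $\|v\|_{(\Lambda)}\lesssim\|g\|_{(\Lambda)}$. Now apply Lemma A.2, (A.1) and $J(Tf)\lesssim1$.

To prove (A.14), suppose first that $L\le d$, and take $\Lambda=L$. Pilot splines satisfy $\|g\|_{(L)}\lesssim\|g\|_n$, and every vector satisfies $J(Tz)^{1/2}\lesssim d^m\|z\|_n$. By (A.8), (A.10) and (A.13),

$$|(Uf,e_0)_\nu|\lesssim L^{m-1/2-s},\qquad|(Uf,\Pi\varepsilon)_\nu|_2\lesssim L^{m-1/2}n^{-1/2},\qquad|(U\varepsilon,e_0)_\nu|_2\lesssim d^mL^{m-s}n^{-1/2}.$$

The bilinear form $(z,z')\mapsto(Uz,\Pi z')_\nu$ has rank $O(L)$ and norm $O(d^mL^m)$. Its trace is $\sum_k(U\chi_k,\chi_k)_\nu$, where the $\chi_k$ are a $\langle\cdot,\cdot\rangle_n$-orthonormal basis of the pilot space. Since $J(T\chi_k)\le J(P\chi_k)\lesssim L^{2m}$, (A.13) bounds the trace by $CL^{2m+1}$. Thus

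$$|(U\varepsilon,\Pi\varepsilon)_\nu|_2\lesssim n^{-1}(L^{2m+1}+d^mL^{m+1/2}).$$

All four terms are $O(\theta)$, because $d^mL\le n^{1/2}$ and $L^{m+3/2}\lesssim n^{1/2}$.

Suppose now that $L>d$. Since $\|Uf\|\lesssim d^{m-1/2}$, we have $|(Uf,e)_\nu|_2\lesssim d^{m-1/2}(L^{-s}+n^{-1/2})$. By the Cauchy–Schwarz inequality, (A.8) and (A.10),

$$|(U\varepsilon,e)_\nu|_2\lesssim d^{2m+1/2}L^{1/2}n^{-1}.$$

This is $O(\theta)$ because $d^{m+1}L^{1/2}\le L^{m+3/2}\lesssim n^{1/2}$. □

**Proof of Theorem 1.** By Lemma A.5, $\mu_{\rm opt}\in I_n$, and it is unique if $\kappa\in\{0,\infty\}$. The lower bound on MISE follows from (A.4). For the upper bound, take $\mu=0$ if $\kappa=0$, and $\mu=d^{-2m}$ otherwise.

It remains to show that $\mu_{\rm opt}\asymp d^2/n$. For $\kappa=\infty$ this follows from the definition of $I_n$. Let $\kappa<\infty$, so that $d\asymp K$, and put

$$\gamma_n=\sup\{|(f-Pf,v)_\nu|:v\in\mathcal S,\ \|v\|\le1\}.$$

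In the three cases of (C4), $\gamma_n$ is respectively zero, $O(K^{-m}/n)$ by (A.2) and (A.3), and $O(K^{-m-1})$. In each case $\gamma_nK^{m-1/2}=o(K^{2m+1}/n)$. On $I_n$,

$$\mathrm{MISE}'=2\mu(ATf,AT^2f)_\nu+2(f-Pf,AT^2f)_\nu+V'.$$

By (A.4), the last two terms sum to a negative quantity of exact order $K^{2m+1}/n$. The first term is $O(\mu K^{2m-1})$. Hence $\mu_{\rm opt}\gtrsim K^2/n$, and $\mu_{\rm opt}$ is a stationary point.

If $\kappa>0$, the reverse bound follows from $\mu_{\rm opt}\in I_n$. If $\kappa=0$, the first term is $2\mu\|Af\|_\nu^2(1+o(1))\asymp\mu K^{2m-1}$, and stationarity gives the reverse bound. □

**Proof of Theorem 2.** Put $\Xi=\sup_{I_n}|(AT^2Y,e)_\nu|$. By (A.9) and (A.14), $|\Xi|_2\lesssim\theta$. Note that $\theta^2d^{1-2m}\asymp\rho_n$.

On $\mathcal G$, both $\hat\mu$ and $\mu_*$ lie in $I_n$. Since $D(\hat\mu)\le D(\mu_*)$ and $D'-\mathrm{ISE}'=2(AT^2Y,e)_\nu$, we obtain

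$$\mathcal R(\hat\mu)\le2\Xi\,|\hat\mu-\mu_*|.\tag{A.15}$$

If $\kappa\in\{0,\infty\}$, Lemma A.5(ii) gives $\mathcal R(\hat\mu)\gtrsim d^{2m-1}(\hat\mu-\mu_*)^2$. This also holds when $\mu_*=0$, since then $\mathrm{ISE}'(0)\ge0$. Consequently

$$|\hat\mu-\mu_*|\lesssim d^{1-2m}\Xi,\qquad\mathcal R(\hat\mu)\lesssim d^{1-2m}\Xi^2 .$$

If $0<\kappa<\infty$, (A.15) gives $\mathcal R(\hat\mu)\lesssim d^{-2m}\Xi$, and $d^{-2m}\theta\asymp(\rho_nd/n)^{1/2}$.

Off $\mathcal G$ we have $\mathcal R(\hat\mu)\lesssim1+\|\varepsilon\|_n^2$. This contributes $O(n^{-t})$ to the expectation for every $t$, which is negligible because $\rho_n\ge n^{-2}$. This proves (10) and (c), and the convexity assertion is Lemma A.5(ii).

For (b), we have $\mu_*\asymp d^{-2m}$ on $\mathcal G$. The relative error is therefore $O_P(d\theta)$, and $d\theta\asymp(n\rho_n/d)^{1/2}$. □

**Proof of Theorem 6.** We use Le Cam's two-point method. Fix $\beta_0\in(\beta,M)$. Let $u$ be smooth, supported in $[0,1)$, and equal to $y^{m-1}/(m-1)!$ near zero. For small constants $\eta,a>0$, put

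$$\Lambda=\min\{n^{1/(2s)},\eta d\},\qquad g(x)=a(\Lambda/n)^{1/2}u(\Lambda x),\qquad f_0(x)=\frac{\beta_0x^m}{m!},\qquad f_1=f_0+g .$$

Then $\sum_{j=m}^s\|g^{(j)}\|\lesssim a$, and $\|g\|_{(\Lambda)}+\|g\|_n\lesssim an^{-1/2}$. For small $a$, both $f_j$ lie in $\mathcal F_s$. By Pinsker's inequality, the laws $\Pr_0$ and $\Pr_1$ of $Y$ are then within total variation distance $1/8$.

Let $\mathrm{ISE}_j$, $\mathcal R_j$ and $\mathcal G_j$ be defined from $f_j$, as functions of the same vector $Y$. Then

$$\mathrm{ISE}_0'-\mathrm{ISE}_1'=-2(AT^2Y,g)_\nu .$$

Let $\mu\in I_n$, $v=T^2g^\#$ and $\theta_0=a\Lambda^{m-1/2}n^{-1/2}$. By (A.12) and Lemma A.2,

$$(AT^2f_0,g)_\nu=\beta_0\{\tau_1(v)-\tau_0(v)\}+o(\theta_0).$$

Since $1-(1+x)^{-2}\le x^{1/2}$ for $x\ge0$, we have $\|v-Pg^\#\|_n^2\le\mu J(Pg^\#)$. Also $J(v)\le J(Pg^\#)$. With (A.3), these bounds give $\|v-g^\#\|_{(d)}\lesssim(\Lambda/d)^m\|g\|_{(\Lambda)}$. By (A.1) and Lemma A.2,

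$$|\tau_i(v)-(g^\#)^{(m-1)}(i)|\lesssim d^{-1/2}\Lambda^m\|g\|_{(\Lambda)}\lesssim\eta^{1/2}\theta_0 .$$

Now $(g^\#)^{(m-1)}$ equals $\theta_0w(0)/q(0)$ at zero and vanishes at one. For small $\eta$ it follows that $(AT^2f_0,g)_\nu\le-c\theta_0$ on $I_n$. By (A.8), (A.9) and (A.13),

$$\sup_{I_n}|(AT^2\varepsilon,g)_\nu|=O_P(\theta_0d^{m+1/2}n^{-1/2})=o_P(\theta_0).$$

Hence, with $\Pr_0$-probability tending to one,

$$\mathrm{ISE}_0'-\mathrm{ISE}_1'\ge c\theta_0\quad\text{on }I_n.\tag{A.16}$$

Because $f_0\in\mathcal S$, under $\Pr_0$ we have

$$\mathrm{ISE}_0'(0)=-2(P\varepsilon,Af_0)_\nu-2(P\varepsilon,A\varepsilon)_\nu .$$

The first term is symmetrically distributed. The second has mean $V'(0)\asymp-K^{2m+1}/n$ and standard deviation $O(K^{2m+1/2}/n)$. Thus $\Pr_0\{\mathrm{ISE}_0'(0)\le0\}\ge1/2-o(1)$.

Let $\mathcal E$ be the intersection of this event, the event (A.16), $\mathcal G_0$ and $\mathcal G_1$. Since $\Pr_0(\mathcal G_1)\ge7/8-o(1)$, we have $\Pr_0(\mathcal E)\ge3/8-o(1)$.

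Put $\zeta=c'\theta_0^2d^{1-2m}$, with $c'$ small enough that $\zeta\le1/n$. Suppose that on $\mathcal E$ some $\mu$ had $\mathcal R_0(\mu)\le\zeta$ and $\mathcal R_1(\mu)\le\zeta$. Then $\mu\in I_n$, and Lemma A.5(iii) would give

$$\mathrm{ISE}_0'(\mu)-\mathrm{ISE}_1'(\mu)\le2C_1\sqrt{c'}\,\theta_0 .$$

For small $c'$ this contradicts (A.16). Therefore every selector satisfies

$$\Pr\nolimits_0\{\mathcal R_0(\check\mu)>\zeta\}+\Pr\nolimits_1\{\mathcal R_1(\check\mu)>\zeta\}\ge\Pr\nolimits_0(\mathcal E)-\tfrac18\ge\tfrac14-o(1).$$

Finally, $\zeta\asymp n^{-1}(\Lambda/d)^{2m-1}$, which is the order in (12). □

**Proof of Theorem 7.** Put $\omega=d^{m-1/2}n^{-1/2}$. We use two observations.

First, suppose that $X$ is centered with $|X|_2\gtrsim\omega$ and $|X|_4\lesssim\omega$. By Hölder's inequality, its positive and negative parts both have mean $\gtrsim\omega$. By the Paley–Zygmund inequality, each of the events $X\ge c\omega$ and $X\le-c\omega$ then has probability bounded away from zero.

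Second, by Lemma A.5(iii), on $\mathcal G$ the inequality $\mathrm{ISE}'(\mu)\le-c\omega$ implies $\mathcal R(\mu)\gtrsim1/n$.

Among nonrandom parameters, $\mu_{\rm opt}$ minimizes the expected regret. It is stationary by Theorem 1, so $\mathrm{ISE}'(\mu_{\rm opt})=Z'(\mu_{\rm opt})$. This variable is centered, and its fourth moment norm is $O(\omega)$ by (A.11). For normal errors, its linear and quadratic parts are uncorrelated.

If $\kappa>0$, the diagonal terms of the quadratic part in the basis $\phi_j$ give a variance of at least

$$cn^{-2}\sum_ja_j^2(1+\mu a_j)^{-6}\asymp d^{4m+1}/n^2\asymp\omega^2 .$$

If $\kappa=0$, the linear part is $-2(AT^2f,T\varepsilon)_\nu-2(Tf-f,AT^2\varepsilon)_\nu$. Since $\mu\|A\|_{\rm op}\to0$, Lemma A.3(iii) shows that the first term has standard deviation $\gtrsim\omega$. That of the second is $O\{n^{-1/2}(K^{-m-1}+\mu K^{m-1/2})K^{2m}\}=o(\omega)$. The two observations prove the first assertion.

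Now let $\nu=Q_n$ and $\kappa\in\{0,\infty\}$, and let $\check\mu$ be the $C_p$ or GCV selector. We may work on the event $\mathcal G\cap\{\mathcal R(\check\mu)\le1/n\}$, on which $\check\mu\in I_n$.

Both criteria have a negative derivative at zero almost surely, since $\mathrm{RSS}'(0)=0$. Thus $\check\mu$ is stationary, which means that $\mathrm{RSS}'=2\check\sigma^2\operatorname{tr}(AT^2)/n$ at $\check\mu$. Here $\check\sigma^2=\sigma^2$ for $C_p$, and $\check\sigma^2=\mathrm{RSS}/(1-\operatorname{tr}T/n)$ for GCV. Since $\mathrm{RSS}'=\mathrm{ISE}'+2\langle AT^2Y,\varepsilon\rangle_n$, we get

$$\mathrm{ISE}'(\check\mu)=-2W(\check\mu)+2(\check\sigma^2-\sigma^2)\frac{\operatorname{tr}(AT^2)}n,\qquad W=\langle AT^2Y,\varepsilon\rangle_n-\sigma^2\frac{\operatorname{tr}(AT^2)}n .$$

On $I_n$ we have $\mathrm{ISE}\lesssim d^{-2m-1}$, so $\check\sigma^2-\sigma^2=O_P(d^{-m-1/2})$. The term containing it is therefore $O_P(d^{m+1/2}/n)=o_P(\omega)$.

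Lemmas A.4 and A.5(ii) give

$$|\check\mu-\mu_*|\lesssim(d^{1-2m}/n)^{1/2},\qquad|\mu_*-\mu_{\rm opt}|\lesssim d^{1-2m}|Z'(\mu_{\rm opt})|\lesssim n^{-c}d^{-2m}.$$

Both distances are $o(d^{-2m})$. By (A.8) and (A.9), $\sup_{I_n}|W'|=O_P(d^{2m}\omega)$. Hence

$$\mathrm{ISE}'(\check\mu)=-2W(\mu_{\rm opt})+o_P(\omega).$$

The variable $W(\mu_{\rm opt})$ is centered, has fourth moment norm $O(\omega)$, and has variance at least $\sigma^2\|AT^2f\|_n^2/n$. Hölder's inequality in the eigenbasis gives

$$\|ATf\|_n^3\le\|T^{1/2}Af\|_n^2\,\|AT^2f\|_n .$$

By Lemma A.3(i) and (iii), the variance is thus $\gtrsim\omega^2$. The two observations complete the proof. □

## References

[1] F. O'Sullivan, "A statistical perspective on ill-posed inverse problems," *Statistical Science*, vol. 1, pp. 502–527, 1986.

[2] P. H. C. Eilers and B. D. Marx, "Flexible smoothing with B-splines and penalties," *Statistical Science*, vol. 11, pp. 89–121, 1996.

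[3] G. Claeskens, T. Krivobokova, and J. D. Opsomer, "Asymptotic properties of penalized spline estimators," *Biometrika*, vol. 96, pp. 529–544, 2009.

[4] L. Xiao, "Asymptotic theory of penalized splines," *Electronic Journal of Statistics*, vol. 13, pp. 747–794, 2019.

[5] M. P. Wand, "On the optimal amount of smoothing in penalised spline regression," *Biometrika*, vol. 86, pp. 936–940, 1999.

[6] T. Yoshida, "Direct determination of smoothing parameter for penalized spline regression," *Journal of Probability and Statistics*, vol. 2014, Article ID 203469, 2014.

[7] Y. Y. Bay and K. A. Yearick, "Solve for the hyperparameter, skip the search: Kolmogorov-optimal scaling laws for spline regression," arXiv:2606.23575, 2026.

[8] K.-C. Li, "Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing," *The Annals of Statistics*, vol. 14, pp. 1101–1112, 1986.

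[9] A. Kneip, "Ordered linear smoothers," *The Annals of Statistics*, vol. 22, pp. 835–866, 1994.

[10] T. Krivobokova, "Smoothing parameter selection in two frameworks for penalized splines," *Journal of the Royal Statistical Society B*, vol. 75, pp. 725–741, 2013.

[11] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517, 2019.

[12] P. Hall and J. S. Marron, "On the amount of noise inherent in bandwidth selection for a kernel density estimator," *The Annals of Statistics*, vol. 15, pp. 163–181, 1987.

[13] P. Hall and J. S. Marron, "Lower bounds for bandwidth selection in density estimation," *Probability Theory and Related Fields*, vol. 90, pp. 149–173, 1991.

[14] W. Härdle, P. Hall, and J. S. Marron, "How far are automatically chosen regression smoothing parameters from their optimum?" *Journal of the American Statistical Association*, vol. 83, pp. 86–95, 1988.

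[15] P. Hall and I. Johnstone, "Empirical functionals and efficient smoothing parameter selection," *Journal of the Royal Statistical Society B*, vol. 54, pp. 475–530, 1992.

[16] J. Rice and M. Rosenblatt, "Smoothing splines: regression, derivatives and deconvolution," *The Annals of Statistics*, vol. 11, pp. 141–156, 1983.

[17] L. Xiao, Y. Li, T. V. Apanasovich, and D. Ruppert, "Local asymptotics of P-splines," arXiv:1201.0708, 2012.

[18] L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

[19] M. C. Jones, "On some kernel density estimation bandwidth selectors related to the double kernel method," *Sankhyā A*, vol. 60, pp. 249–264, 1998.

[20] T. C. M. Lee, "Smoothing parameter selection for smoothing splines: a simulation study," *Computational Statistics and Data Analysis*, vol. 42, pp. 139–148, 2003.

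[21] C. R. Loader, "Bandwidth selection: classical or plug-in?" *The Annals of Statistics*, vol. 27, pp. 415–438, 1999.

[22] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd edition, Cambridge University Press, Cambridge, UK, 2007.

[23] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, vol. 5, pp. 302–305, 1960.
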